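# The Matrix–Vector Complexity of Sequential Dynamics in the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dandi, Gamarnik, Pernice and Zdeborová study the systematic scan on the Sherrington–Kirkpatrick model through a block approximation, which multiplies the coupling matrix by boundedly many vectors. We determine, up to constant factors, how many such products are needed to follow the scan itself. For Gaussian couplings, a fixed number of passes and any threshold update rule, including Glauber updates at every inverse temperature $\beta\in(0,\infty]$, the answer is $K_N=N^{2/3}(\log N)^{1/3}$. Given the initial condition and the random seeds, an adaptive block dynamics reproduces every spin with high probability using $CK_N$ products. With $cK_N$ products, every algorithm is wrong on a constant fraction of the spins, even if it may make $e^{\varepsilon N}$ guesses. Sampling the initial and final configurations of one pass in total variation also takes order $K_N$ products at zero temperature, and at least order $N^{1/3}$ at each finite positive temperature.

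## 1 Introduction

We study the systematic scan on the Sherrington–Kirkpatrick (SK) model. Let $J$ be a $\mathrm{GOE}(N)$ matrix, normalized so that $\mathbb E J_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$. The energy of $\sigma\in\{\pm1\}^N$ is $\frac12\langle\sigma,J\sigma\rangle$, and the local field at site $i$ is $(J\sigma)_i$. The scan starts from a uniform configuration and makes $T$ passes through the sites, resetting each spin according to its current field.

Dandi, Gamarnik, Pernice and Zdeborová [1] derived limiting equations for a block version of this process. In their version $\delta N$ spins move at once, and $\delta\to0$ after $N\to\infty$. They conjectured that the same equations govern the scan. Blocks are needed because their method, Gaussian conditioning, handles boundedly many products $Jw$, while the scan appears to require order $N$ of them.

We ask how far this approach can be pushed. One could shrink the blocks with $N$, choose them adaptively, or add correction terms. We allow all of this by considering arbitrary algorithms that access $J$ through matrix–vector products, which we call *queries*. For threshold rules and fixed $T$, there is a transition at

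$$K_N=N^{2/3}(\log N)^{1/3}.$$

A large multiple of $K_N$ queries determines the trajectory exactly, with high probability. A small multiple leaves a constant fraction of the spins undetermined after a single pass. In particular, for the same disorder and seeds, the block dynamics does not approach the scan in normalized Hamming distance as $\delta\to0$. This is compatible with the conjecture of [1], which concerns empirical distributions.

### 1.1 Prior work in physics and probability

Gaussian conditioning was developed in [2, 3]. It underlies the analysis of approximate message passing and of general first order methods [4], all of which are query algorithms. For recent physics treatments of the macroscopic behavior of asynchronous dynamics, see [5, 6].

One mechanism in our proof is familiar from damage spreading. Changing a fraction $d$ of the spins moves the fields by about $\sqrt d$, and so changes about a fraction $\sqrt d$ of the later updates. This square-root law appears for asymmetric networks in the work of Derrida [7] and of van Vreeswijk and Sompolinsky [8]. We need it for symmetric couplings, after conditioning on polynomially many adaptive queries.

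### 1.2 Prior work in theoretical computer science

Matrix–vector lower bounds based on random matrices are known for principal component analysis [9] and linear regression [10]. We use the same oracle model.

The closest algorithmic results reproduce a given run of a Markov chain in parallel. Liu and Yin [11] do this under a Dobrushin-type condition, and Grazzi and Zanella [12] use Picard iteration for Metropolis chains. Anari, Das and Haqi [13] sample high-temperature spin glasses in parallel using corrected block updates. These are upper bounds on parallel time, a different resource from ours. Our algorithm decides an update from an estimate and pays for more accuracy only near the threshold. This idea appears in subsampled Metropolis tests [14].

### 1.3 The proof technique

With $k$ blocks, each field is known to within about $k^{-1/2}$. An update is safe if the estimated field is at least $C\sqrt{(\log N)/k}$ away from its threshold. Each of the roughly $N\sqrt{(\log N)/k}$ other updates costs one more query. The two costs balance at $k\asymp K_N$.

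For the lower bound, we track the distance from the current configuration to the span of the queries. A trajectory that stays away from this span must pass many near-threshold decisions that the algorithm cannot predict, so its posterior probability is small. Few vertices of the cube lie near a low-dimensional subspace. Small posterior probabilities therefore push the trajectory farther from the span, and we can iterate.

The difficulty is to start the iteration. With $cK_N$ queries, the initial uncertainty that we obtain is much smaller than the dimension of the span. We get past this by comparing two samples from the posterior. If both stayed near the span, they would too often have different histories and yet agree on a long interval of sites. The square-root law rules this out.

### 1.4 Notational conventions

We set $\mathrm{sign}(0)=1$. Vectors carry the Euclidean norm, matrices the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. A subscript set denotes restriction to those coordinates. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly over algorithms. Inequalities are asserted for large $N$. As in [1], we treat lengths and numbers of intervals as integers. Rounding changes only constants.

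### 1.5 Paper organization

Section 2 states the results, and Section 3 collects general lemmas. Section 4 studies the scan on its own, and Section 5 studies it conditionally on the queries. Sections 6 and 7 prove the two theorems.

## 2 Main result

Fix a probability law $\nu$ on $\mathbb R$. Let $J$, a uniform $\sigma^0\in\{\pm1\}^N$, and i.i.d. thresholds $\theta^t_i\sim\nu$ be independent. The scan is defined by

$$v^t_i=(\sigma^t_1,\dots,\sigma^t_{i-1},\sigma^{t-1}_i,\dots,\sigma^{t-1}_N),\qquad h^t_i=(Jv^t_i)_i,\qquad \sigma^t_i=\mathrm{sign}(h^t_i-\theta^t_i).$$

We call $h^t_i-\theta^t_i$ the *margin* of the update. Glauber updates correspond to $\nu((-\infty,x])=1/(1+e^{-2\beta x})$, and zero temperature to the point mass at $0$. The thresholds play the role of the random seeds in [1].

A *query algorithm* is given $\sigma^0$, all thresholds, and private randomness. It adaptively chooses vectors $w\in\mathbb R^N$ and receives $Jw$. Its computation is unrestricted, so our lower bounds concern queries and not running time.

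Let $V$ be the span of the queries made so far, $P$ the orthogonal projection onto $V$, and $P_\perp=I-P$. From its answers the algorithm can compute

$$\hat J=J-P_\perp JP_\perp=JP+PJ-PJP.$$

> **Algorithm 1: Adaptive block scan.** Set $v\leftarrow\sigma^0$, $L_0=N/K_N$ and $\omega=7K_N/N$. For $t=1,\dots,T$ and $i=1,\dots,N$:
>
> 1. If $i\equiv1\pmod{L_0}$, query $v$.
> 2. If $|(\hat Jv)_i-\theta^t_i|\le\omega$, query $v$.
> 3. Set $v_i\leftarrow\mathrm{sign}((\hat Jv)_i-\theta^t_i)$.
>
> Update $\hat J$ after each query, and output $v$ after each pass.

### 2.1 Main theorems

**Theorem 1.** *Fix $\nu$ and $T\ge1$. There are constants $c,C,\varepsilon>0$ such that the following hold.*

*(a) W.h.p., Algorithm 1 makes at most $CK_N$ queries and outputs exactly $\sigma^1,\dots,\sigma^T$.*

*(b) Suppose a query algorithm makes at most $cK_N$ queries and outputs a list of at most $e^{\varepsilon N}$ configurations. Then, w.h.p., every configuration in the list differs from each of $\sigma^1,\dots,\sigma^T$ in more than $\varepsilon N$ sites.*

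One might instead ask only for the correct law. A *sampler* is a query algorithm that receives no initial condition or thresholds and outputs a pair of configurations $(\hat\sigma^0,\hat\sigma^1)$.

**Theorem 2.** *Fix $\nu$. There is $c>0$ such that the total variation distance between the laws of $(J,\hat\sigma^0,\hat\sigma^1)$ and $(J,\sigma^0,\sigma^1)$ tends to one in each of the following cases.*

*(a) The temperature is zero and the sampler makes at most $cK_N$ queries.*

*(b) The law $\nu$ is arbitrary and the sampler makes at most $cN^{1/3}$ queries.*

Part (a) is sharp up to constants, by Theorem 1(a). At positive temperature we do not determine where the cost of sampling lies between $N^{1/3}$ and $K_N$.

### 2.2 Consequence for the block dynamics

The $\delta$-block dynamics of [1] computes the fields of a whole block with one query, so it makes $T/\delta$ queries. Theorem 1(b) gives the following.

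**Corollary 1.** *Run the scan and the $\delta$-block dynamics with the same $J$, $\sigma^0$ and thresholds. If $\delta=\delta_N\ge T/(cK_N)$, then w.h.p. they differ in more than $\varepsilon N$ sites at the end of each of the first $T$ passes. The constant $\varepsilon$ does not depend on $\delta$.*

### 2.3 Organization of the proof

Most of the work concerns the first half of the first pass. Proposition 1 bounds the posterior probability of a trajectory, and Proposition 2 extracts an initial amount of uncertainty. Propositions 3 and 4 show that the scan moves a macroscopic distance from $V$. Proposition 5 extends this to later passes. It also supplies the nondegeneracy needed for the upper bound.

## 3 Preliminaries

Let $\mathcal T$ be the $\sigma$-field generated by the algorithm's inputs, randomness and answers.

We use the standard conditioning principle [2, 3]. Suppose finitely many linear functionals of a Gaussian vector are revealed, each chosen from earlier answers and independent randomness. Then the conditional law is the same as if those functionals had been fixed in advance. This follows by conditioning on one functional at a time. We record two instances.

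**Lemma 1 (Gaussian conditioning).**

*(i) Given $\mathcal T$, the matrix $J$ has the law of $\hat J+P_\perp\tilde JP_\perp$, where $\tilde J$ is an independent $\mathrm{GOE}(N)$ matrix.*

*(ii) Let $X$ have i.i.d. $\mathcal N(0,1/N)$ entries. Suppose it has been adaptively multiplied on the left by vectors spanning $U$ and on the right by vectors spanning $U'$. If $x$ is determined by the information revealed, then $Xx$ is conditionally Gaussian. Its covariance is $\mathrm{dist}(x,U')^2/N$ times the projection onto $U^\perp$.*

**Lemma 2 (Vertices near a subspace).** *Let $m\le N$ and $1\le d\le N$. Let $U\subseteq\mathbb R^m$ be an affine subspace of dimension at most $d$. At most $(eN/d)^{2d}$ points $x\in\{\pm1\}^m$ satisfy $\mathrm{dist}(x,U)^2\le d$.*

*Proof.* Suppose these points realize every sign pattern on a coordinate set $I$. Then every point of $\{\pm1\}^I$ is within squared distance $d$ of $U_I$. A uniform point has mean squared distance at least $|I|-d$ from $U_I$, so $|I|\le2d$. By the Sauer–Shelah lemma [15], the number of points is at most $\sum_{j\le2d}\binom mj\le(eN/d)^{2d}$. ∎

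The next lemma says that a Gaussian vector rarely satisfies many sign constraints narrowly without violating any.

**Lemma 3 (Narrow margins).** *Let $Y$ be a Gaussian vector of dimension at most $N$, with arbitrary mean. Suppose its covariance has at most $r$ eigenvalues below $\lambda>0$. Let $a>0$ and $\max(4r,1)\le M\le N$, and put*

$$b=a\sqrt{2/\lambda},\qquad \eta=\exp\Big(-b\big(1+b+\sqrt{2\log(8N/M)}\big)\Big).$$

*Then*

$$\Pr\big(Y_i\ge0\text{ for all }i,\ \ \#\{i:Y_i\le a\}\ge M\big)\le e^{-\eta M/8}.$$

*Proof.* After conditioning on any set of coordinates, the covariance of the remaining ones still has at most $r$ eigenvalues below $\lambda$. Indeed, by linear regression, the conditional variance of a combination with coefficients $x$ is the variance of $\langle\bar x,Y\rangle$. Here $\bar x$ extends $x$ and depends linearly on it, so $\|\bar x\|\ge\|x\|$ and the min–max principle applies.

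Taking traces, whenever more than $2r$ coordinates remain, one of them has conditional variance at least $\lambda/2$. We can therefore order all but at most $2r\le M/2$ coordinates so that each has variance at least $\lambda/2$ given its predecessors.

Put $p=M/(8N)$ and let $\bar\Phi$ be the standard Gaussian tail. If $X\sim\mathcal N(zs,s^2)$ with $s\ge\sqrt{\lambda/2}$, then

$$\mathbb E\big[1_{X\ge0}(1+\eta1_{X\le a})\big]\le1-\bar\Phi(z)+\eta\bar\Phi(z-b)\le1+\eta p.$$

To check the last step, note that $\bar\Phi(z-b)\le p$ when $z-b\ge\sqrt{2\log(1/p)}$. Otherwise, the bound $-(\log\bar\Phi)'(x)\le1+\max(x,0)$ gives $\bar\Phi(z)\ge\eta\bar\Phi(z-b)$.

Apply this inequality successively to the ordered coordinates. The probability in question is at most

$$(1+\eta)^{-M/2}(1+\eta p)^N\le e^{-\eta M/4+\eta M/8}.\qquad∎$$

Let $J_<$ be the strictly lower triangular part of $J$, and let $\Omega=\{\|J\|\le3,\ \|J_<\|\le3\}$. Standard norm bounds for Gaussian matrices show that $\Omega$ holds w.h.p. Since $h^t=J_<\sigma^t+(J-J_<)\sigma^{t-1}$, we have

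$$\|h^t\|\le9\sqrt N\quad\text{on }\Omega.\tag{1}$$

Finally, let $\zeta_i$ be indicators adapted to a filtration, and let $p_i$ be deterministic. Successive conditioning gives

$$\mathbb Ee^{\sum\zeta_i}\le e^{2\sum p_i},\qquad \mathbb E\big[1_\Omega e^{-\sum\zeta_i}\big]\le e^{-\sum p_i/2}.\tag{2}$$

The first bound holds if each $\zeta_i$ has conditional mean at most $p_i$. The second holds if each has conditional mean at least $p_i$ on a predictable event containing $\Omega$.

## 4 The scan during the first half-pass

Let $n=N/2$ and write $\sigma=\sigma^1_{[n]}$. For a candidate trajectory $\tau\in\{\pm1\}^m$ with $m\le n$, and for $i\le m+1$, define

$$v_i(\tau)=(\tau_1,\dots,\tau_{i-1},\sigma^0_i,\dots,\sigma^0_N),\qquad y_i(\tau)=(Jv_i(\tau))_i-\theta^1_i.$$

The true margins are $y_i=y_i(\sigma)$.

Put $N_i=N-i+1$ and $R_i=\big(\sum_{l\ge i}J_{jl}\sigma^0_l\big)_{j<i}$. Let $\mathcal H_i$ be generated by $\sigma^0$, $R_i$, and the variables $\theta^1_j$ and $J_{jl}$ with $j,l<i$. These $\sigma$-fields increase, and $\mathcal H_i$ determines $y_j(\tau)$ for all $j<i$ and all $\tau$. Call $i$ *regular* if $\|R_i\|\le3\sqrt{N_i}$. This event belongs to $\mathcal H_i$ and contains $\Omega$.

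**Lemma 4.** *There is $c_*=c_*(\nu)>0$ with the following property. Let $i\le n$ be regular, and let $\tau,\tau'\in\{\pm1\}^{i-1}$ be $\mathcal H_i$-measurable, at Hamming distance $d$. Given $\mathcal H_i$:*

1. *The field $(Jv_i(\tau))_i$ is Gaussian, with mean at most $5\sqrt{i/N}$ in absolute value and variance in $[1/2,3]$.*
2. *Each sign of $y_i(\tau)$ has probability at least $c_*$.*
3. *The probability that $|y_i(\tau)|<u$ is at most $2u$ for all $u\ge0$, and at least $c_*u$ for $u\le1$.*
4. *The signs of $y_i(\tau)$ and $y_i(\tau')$ differ with probability at least $c_*\sqrt{d/N}$.*

*Proof.* Given $\mathcal H_i$, the row $(J_{ij})_{j<i}$ is Gaussian with mean $\sigma^0_iR_i/N_i$ and covariance $(1-1/N_i)I/N$. The mean has norm at most $5/\sqrt N$. Independently, $g=\sum_{l\ge i}J_{il}\sigma^0_l$ is centered Gaussian with variance $(N_i+1)/N\in[1/2,2]$. This proves the first claim. The second and third follow because $\theta^1_i$ is independent of both and has a fixed law.

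For the last claim, let $\xi=\sum_{j<i}J_{ij}\tau_j$ and define $\xi'$ likewise. The Gaussian variable $\xi-\xi'$ has variance at least $2d/N$, so $|\xi-\xi'|\ge\sqrt{d/N}$ with probability at least $1/3$. With probability at least $9/10$, all of $|\xi|,|\xi'|,|\theta^1_i|$ are bounded by a constant depending on $\nu$. When both events occur, $g$ falls between $\theta^1_i-\xi$ and $\theta^1_i-\xi'$ with conditional probability at least a constant times $\sqrt{d/N}$. ∎

Set $k=\kappa K_N$, where the constant $\kappa\in(0,1]$ will be chosen in Proposition 2. Partition $[n]$ into $k$ consecutive *cells* of length $L=n/k$. A *profile* is a vector $u\in[0,\infty)^n$ that is constant on each cell. Write

$$|u|=\sum_iu_i,\qquad \mathsf N(u)=\#\{i\le n:|y_i|<u_i\}.$$

**Lemma 5.** *There are $c_0,C_0>0$, depending on $\nu$ but not on $\kappa$, such that w.h.p. $\Omega$ and the following all hold:*

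- *(E1) Every cell contains at least $c_0L$ sites with $\sigma_i\ne\sigma^0_i$.*
- *(E2) $\mathsf N(u)\ge c_0|u|-C_0k$ for every profile with values in $[0,1]$.*
- *(E3) $\mathsf N(u)\le5|u|+C_0k$ for every profile.*

We denote this event by $\mathcal E$.

*Proof.* Take $c_0=c_*/4$. By Lemma 4 and (2), the probability that $\Omega$ holds and (E1) fails is at most $ke^{-c_0L}=o(1)$.

Next consider a profile with cell values $j_1/L,\dots,j_k/L$, where the $j_a$ are nonnegative integers. Then $|u|=\sum_aj_a$. By (2), for any constant $C'$,

$$\Pr\big(\Omega,\ \mathsf N(u)<c_0|u|-C'k\big)\le e^{-c_0|u|-C'k},\qquad \Pr\big(\Omega,\ \mathsf N(u)>5|u|+C'k\big)\le e^{-|u|-C'k}.$$

The first bound assumes values in $[0,1]$. For the second, count only regular sites. Summing over all integer vectors gives at most $e^{-C'k}\big[(1-e^{-c_0})^{-k}+(1-e^{-1})^{-k}\big]$, which is $o(1)$ for large $C'$. Rounding a general profile up or down to this grid changes $|u|$ by at most $k$. ∎

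For $S\subseteq[n]$, let $\sigma^S$ be the trajectory obtained by reversing the decisions at the sites of $S$. That is, $\sigma^S_i=\pm\,\mathrm{sign}\,y_i(\sigma^S)$, with the minus sign exactly when $i\in S$.

**Lemma 6 (Different histories do not merge).** *With probability at most $\exp(-N^{0.7})$, the event $\Omega$ holds and there exist a set $S$ with $|S|\le N^{0.7}$ and an interval $W\subseteq(n/4,n]$ of length $N^{0.95}$ such that:*

- *$\sigma$ and $\sigma^S$ differ in at least $N^{0.6}$ of the first $n/4$ sites;*
- *$\sigma_W=\sigma^S_W$.*

*Proof.* Fix $S$ and $W$. Both $\sigma_{<i}$ and $\sigma^S_{<i}$ are $\mathcal H_i$-measurable. On the first listed event, Lemma 4 shows that each regular site of $W\setminus S$ gives a disagreement with conditional probability at least $c_*N^{-0.2}$. So the probability for this pair is at most $\exp(-c_*N^{0.75}/2)$. There are at most $N(N+1)^{N^{0.7}}$ pairs. ∎

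## 5 The scan conditioned on the queries

Fix an integer $D\ge44^2/c_0$. Throughout this section the algorithm makes at most $k/(16D)$ queries, and $V$ and $\mathcal T$ refer to the end of its run. Define

$$s_i(\tau)=\frac{\mathrm{dist}(v_i(\tau),V)}{\sqrt N}\in[0,1],\qquad s_*=\frac{20}{\sqrt k}.$$

Since $v_i(\tau)$ and $v_j(\tau)$ differ in at most $|i-j|$ coordinates,

$$|s_i(\tau)-s_j(\tau)|\le2/\sqrt k\qquad\text{when }|i-j|\le L.\tag{3}$$

### 5.1 The posterior probability of a trajectory

Fix $\tau\in\{\pm1\}^m$ and condition on $\mathcal T$. By Lemma 1, $y_i(\tau)$ is a constant plus $s_i(\tau)Z_i$, where

$$Z_i=\sqrt N\,\langle P_\perp e_i,\tilde Jb_i\rangle,\qquad b_i=\frac{P_\perp v_i(\tau)}{\|P_\perp v_i(\tau)\|}.$$

We set $b_i=0$ when $s_i(\tau)=0$.

**Lemma 7.** *The covariance of $(Z_i)_{i\le m}$ is at most $2I$. If $G\subseteq[m]$ and $s_i(\tau)\ge s_*$ on $G$, then the covariance of $Z_G$ has at most $4k$ eigenvalues below $1/4$.*

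*Proof.* For a coefficient vector $x$, put $X=\sum_ix_ie_ib_i^\top$ and $F=P_\perp X$. Then $\|X\|_F\le\|x\|$ and

$$\mathrm{Var}\langle x,Z\rangle=\tfrac12\|F+F^\top\|_F^2\le2\|x\|^2.$$

Now let $x$ be supported on $G$, so that $\|X\|_F=\|x\|$. Let $Q$ project onto the span of $V$ and the vectors $v_j(\tau)$, where $j\le m$ ranges over the first sites of cells. Its rank is at most $2k$. For $i\in G$,

$$\|Q_\perp b_i\|\le\frac{2\sqrt L}{s_*\sqrt N}\le\frac1{10}.$$

Hence $\|XQ_\perp\|_F\le\|x\|/10$. The two off-diagonal blocks of a symmetric matrix have equal norms, and $Q_\perp P_\perp=Q_\perp$. Therefore

$$\sqrt{\mathrm{Var}\langle x,Z\rangle}\ge\|Q_\perp(F+F^\top)Q\|_F\ge\|Q_\perp XQ\|_F-\|QFQ_\perp\|_F\ge\|Q_\perp X\|_F-\tfrac15\|x\|.$$

The nonnegative quadratic form $x\mapsto\|QX\|_F^2$ has trace $\sum_{i\in G}Q_{ii}\le2k$. It is thus at most $\|x\|^2/2$ on a subspace of codimension at most $4k$. On that subspace, the right side above is at least $(2^{-1/2}-1/5)\|x\|\ge\|x\|/2$. ∎

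**Proposition 1.** *There is $C_1=C_1(\nu)$ such that the following holds. Let $\tau\in\{\pm1\}^m$ and $a\ge1$. Let $u$ be a $\mathcal T$-measurable profile with values in $[0,1]$, supported in $[m]$, with $|u|\ge C_1k$. Suppose $s_i(\tau)\ge\max(s_*,u_i/a)$ whenever $u_i>0$. Then*

$$\Pr\big(\mathcal E,\ \sigma_{[m]}=\tau\mid\mathcal T\big)\le\exp\Big(-|u|\,e^{-C_1a\left(a+\sqrt{\log(N/|u|)}\right)}\Big).$$

*Proof.* Let $G$ be the support of $u$, and put $Y_i=\tau_iy_i(\tau)/s_i(\tau)$ for $i\in G$. On the event in question, all $Y_i$ are nonnegative. If $C_1$ is large, (E2) shows that at least $M=c_0|u|/2\ge16k$ of them are at most $a$. By Lemma 7, we may apply Lemma 3 with $r=4k$ and $\lambda=1/4$. Since $a\ge1$, the remaining constants can be absorbed into $C_1$. ∎

### 5.2 Initial uncertainty

**Proposition 2.** *If $\kappa=\kappa(\nu)$ is small enough, then for every $\tau\in\{\pm1\}^{n/4}$,*

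$$\Pr\big(\mathcal E,\ \sigma_{[n/4]}=\tau\mid\mathcal T\big)\le\exp(-N^{0.66}).$$

*Proof.* We may assume that $\tau$ differs from $\sigma^0$ in at least $c_0L$ sites of each cell in $[n/4]$, since otherwise the event is empty. Arrange these cells into $k/(4D)$ groups of $D$ consecutive cells. To a group $[i,j)$ associate $w=v_j(\tau)-v_i(\tau)$. These vectors are orthogonal, and $\|w\|^2\ge4c_0DL$.

The ratios $\|Pw\|^2/\|w\|^2$ sum to at most $\dim V\le k/(16D)$. So at least $k/(8D)$ groups have $\|P_\perp w\|^2\ge2c_0DL$. For each of them,

$$s_i(\tau)+s_j(\tau)\ge\sqrt{c_0D/k}\ge44/\sqrt k.$$

By (3), we have $s_l(\tau)\ge s_*$ throughout the first or the last cell of such a group. These cells form a set $G$ with $|G|\ge N/(16D)$.

Apply Proposition 1 with

$$u=\frac{C_1k}{|G|}1_G,\qquad a=\frac{DC_1k^{3/2}}N=DC_1\kappa^{3/2}\sqrt{\log N}.$$

These choices satisfy $u_i/a\le s_*$. For small $\kappa$ we have $C_1a(a+\sqrt{\log N})\le0.005\log N$. The resulting bound is at most $\exp(-C_1kN^{-0.005})\le\exp(-N^{0.66})$. ∎

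This is the step that determines the power of $\log N$ in $K_N$. We now fix $\kappa$.

### 5.3 Leaving the span of the queries

**Proposition 3.** *W.h.p., $s_j(\sigma)>N^{-0.165}$ for all $n/2<j\le n+1$.*

*Proof.* Fix $m\in[n/2,n]$ and let

$$\mathcal L=\{\tau\in\{\pm1\}^m:s_{m+1}(\tau)\le N^{-0.165}\},\qquad\Lambda(\tau)=\sum_{i\le m}s_i(\tau).$$

Lemma 2 with $d=N^{0.67}$ gives $|\mathcal L|\le\exp(N^{0.68})$. By a union bound over $m$, it suffices to show that $\Pr(\mathcal E,\ \sigma_{[m]}\in\mathcal L)=o(1/N)$.

**Step 1: large $\Lambda$.** Let $\tau\in\mathcal L$ satisfy $\Lambda(\tau)>N^{0.69}$. On each cell contained in $[m]$, let $u$ equal the minimum of $s_i(\tau)$ over the cell, provided this minimum is at least $s_*$. Set $u=0$ elsewhere. By (3),

$$|u|\ge\Lambda(\tau)-22n/\sqrt k-L\ge N^{0.69}/2.$$

Proposition 1 with $a=1$ bounds the contribution of $\tau$ by $\exp(-N^{0.69-o(1)})$. The sum over all such $\tau\in\mathcal L$ is $o(1/N)$. It remains to treat

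$$\mathcal R=\mathcal E\cap\{\sigma_{[m]}\in\mathcal L,\ \Lambda(\sigma_{[m]})\le N^{0.69}\}.$$

**Step 2: on $\mathcal R$, some interval has few possible values.** Cut $(n/4,n/2]$ into intervals of length $3N^{0.95}$. One of them, $I$, which can be chosen $\mathcal T$-measurably, satisfies

$$\sum_{i\in I}P_{ii}\le24kN^{-0.05}\le N^{0.62}/2.$$

Let $W$ be its middle third. Let $U\subseteq\mathbb R^I$ be spanned by the eigenvectors of the submatrix $P_{II}$ with eigenvalue above $1/2$. Then $\dim U\le N^{0.62}$, and $\mathrm{dist}(z,U)^2\le2\|P_\perp z\|^2$ for every $z$ supported on $I$.

On $\mathcal R$, at most $N^{0.89}$ sites of $[m]$ have $s_i(\sigma)>N^{-0.2}$. Choose $i$ in the first third of $I$ and $j$ in the last third, both outside this set. The vector $z=v_j(\sigma)-v_i(\sigma)$ is supported on $I$, equals $\sigma-\sigma^0$ on $W$, and satisfies $\|P_\perp z\|^2\le4N^{0.6}$. Hence

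$$\mathrm{dist}(\sigma_W,\ \sigma^0_W+U_W)^2\le8N^{0.6}.$$

By Lemma 2, on $\mathcal R$ the vector $\sigma_W$ lies in a $\mathcal T$-measurable set of size at most $\exp(N^{0.63})$.

Let $J'$ be a conditionally independent copy of $J$ given $\mathcal T$. Primes denote objects built from $J'$ with the same initial condition and thresholds. Put $\mathcal C=\mathcal R\cap\mathcal R'\cap\{\sigma_W=\sigma'_W\}$. Cauchy–Schwarz conditionally on $\mathcal T$, followed by Jensen's inequality, gives

$$\Pr(\mathcal C)\ge\exp(-N^{0.63})\Pr(\mathcal R)^2.\tag{4}$$

**Step 3: the second trajectory nearly obeys the first matrix.** Fix $\tau\in\mathcal L$. Given $\mathcal T$, we have $y_i(\tau)-y_i'(\tau)=s_i(\tau)\Xi_i$, where $\Xi$ is centered Gaussian with covariance at most $4I$ by Lemma 7. Let $r=N^{0.69}$. A signed sum of $r$ coordinates of $\Xi$ has variance at most $4r$. A union bound over the coordinates and signs gives

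$$\Pr\big(\#\{i:|\Xi_i|>\log N\}\ge r\mid\mathcal T\big)\le(2N)^re^{-r(\log N)^2/8}\le e^{-2r}.$$

So, outside an event of probability at most $e^{-r}$, every $\tau\in\mathcal L$ has fewer than $r$ such exceptional sites.

Suppose this holds and $\mathcal R'$ occurs. Let

$$S=\{i\le m:\sigma'_i\ne\mathrm{sign}\,y_i(\sigma')\}.$$

Then $\sigma'_{[m]}=\sigma^S_{[m]}$, where $\sigma^S$ is built from $J$. At each nonexceptional $i\in S$, the numbers $y_i'$ and $y_i(\sigma')$ have different signs, so $|y_i'|\le s_i(\sigma')\log N$.

Apply (E3) for $J'$ to the profile that equals $(k^{-1/2}+\max_{i\in\text{cell}}s_i(\sigma'))\log N$ on each cell contained in $[m]$, and zero elsewhere. By (3),

$$|S|\le r+L+5\big(N^{0.69}+3n/\sqrt k\big)\log N+C_0k\le N^{0.7}.$$

**Step 4: agreement on $W$ is too rare.** By Proposition 2 and conditional independence, the probability that $\mathcal E'$ holds and $\sigma,\sigma'$ differ in fewer than $N^{0.6}$ of the first $n/4$ sites is at most

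$$(N+1)^{N^{0.6}}\exp(-N^{0.66})\le\exp(-N^{0.65}).$$

Outside this event and the exceptional event of Step 3, $\mathcal C$ implies the event of Lemma 6. Thus $\Pr(\mathcal C)\le3\exp(-N^{0.65})$. Comparing with (4) gives $\Pr(\mathcal R)\le\exp(-N^{0.64})$. ∎

### 5.4 Growth to macroscopic distance

**Proposition 4.** *There is $\rho_*=\rho_*(\nu)>0$ such that $s_{n+1}(\sigma)\ge\rho_*$ w.h.p.*

*Proof.* Set $\rho_0=N^{-0.165}$ and $m_0=n/2$. As long as $\rho_r\le\rho_*$, put

$$\rho_{r+1}=\rho_r^{0.9},\qquad m_{r+1}=m_r+L\big\lceil\rho_r^{1/2}N/L\big\rceil.$$

This stops after $O(\log\log N)$ steps. The total increase of $m_r$ is at most $N\sum_{j\ge0}\rho_*^{(10/9)^j/2}+o(N)$. For small $\rho_*$, all $m_r$ are therefore at most $n$.

Let $\mathcal B_r$ be the event that $s_j(\sigma)>\rho_r$ for all $m_r<j\le n+1$. By Proposition 3, $\mathcal B_0$ holds w.h.p. On $\mathcal B_r\setminus\mathcal B_{r+1}$, there is $j>m_{r+1}$ for which $\tau=\sigma_{<j}$ satisfies

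$$s_j(\tau)\le\rho_r^{0.9},\qquad s_i(\tau)>\rho_r\quad\text{for }m_r<i\le m_{r+1}.$$

For each $j$, Lemma 2 with $d=\rho_r^{1.8}N\ge k$ bounds the number of such $\tau$ by

$$\exp\big(2\rho_r^{1.8}N\log(e\rho_r^{-1.8})\big)\le\exp(\rho_r^{1.6}N/2),$$

provided $\rho_*$ is small.

For each such $\tau$, apply Proposition 1 with $a=1$ and $u=\rho_r1_{(m_r,m_{r+1}]}$. Here $|u|\ge\rho_r^{3/2}N\ge C_1k$. For small $\rho_*$ we also have $e^{-C_1(1+\sqrt{\log(N/|u|)})}\ge\rho_r^{0.1}$. So each $\tau$ contributes at most $\exp(-\rho_r^{1.6}N)$, and

$$\Pr\big(\mathcal E\cap(\mathcal B_r\setminus\mathcal B_{r+1})\big)\le N\exp(-\rho_r^{1.6}N/2)\le\exp(-N^{0.7}).$$

Summing over $r$ finishes the proof. ∎

### 5.5 Later passes

Let $A=[n]$ and $B=[N]\setminus A$. In this subsection, assume that each query is supported in $A$ or in $B$, and that $\sigma^01_B$ is a query. Then $V=V_A\oplus V_B$.

Number the half-passes $q=1,\dots,2T$. Put $I_q=A$ for odd $q$ and $I_q=B$ for even $q$. Let $x_q\in\{\pm1\}^{I_q}$ be the spins written in half-pass $q$, and let $x_0=\sigma^0_B$. Define

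$$f_q=J_{I_qI_{q-1}}x_{q-1},\qquad U_q=V_{I_q}+\mathrm{span}(x_{q-2},x_{q-4},\dots),\qquad\gamma_q=\frac{\mathrm{dist}(x_q,U_q)^2}N,$$

where the span runs over nonnegative indices. The vector $f_q$ is the field exerted by the half that is at rest.

Let $\mathcal F_q$ be generated by $\mathcal T$, $J_{AA}$, $J_{BB}$ and $f_1,\dots,f_q$. It determines $x_q$. Conditionally on the two diagonal blocks, both the algorithm and the scan make adaptive left and right queries to $J_{AB}$. Lemma 1(ii) therefore gives, for $q\ge2$,

$$f_q\text{ is Gaussian given }\mathcal F_{q-1},\text{ with covariance }\gamma_{q-1}\Pi_q,\tag{5}$$

where $\Pi_q$ is the projection onto $U_q^\perp$ in $\mathbb R^{I_q}$.

**Proposition 5.** *There are positive constants $\gamma_q^*$ and $\varepsilon_q$, depending on $\nu$ and $q$, with the following properties.*

1. *For $1\le q\le2T$, we have $\gamma_q\ge\gamma_q^*$ w.h.p.*
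2. *For $2\le q\le2T$, if $\mathcal L$ is an $\mathcal F_{q-1}$-measurable set of size at most $e^{\varepsilon_qN}$, then $x_q\notin\mathcal L$ w.h.p.*

*Proof.* We have $\gamma_1=s_{n+1}(\sigma)^2$, so Proposition 4 starts an induction on $q$.

By (1) and the law of large numbers for the thresholds, there is a constant $a$ such that the following event $\mathcal D$ holds w.h.p.: every half-pass has at least $N/4$ margins of absolute value at most $a$.

Let $q\ge2$, condition on $\mathcal F_{q-1}$, and suppose $\gamma_{q-1}\ge\gamma^*_{q-1}$. Along a fixed candidate $\tau$ for $x_q$, the vector of margins is $f_q$ plus a constant vector. Multiply its coordinates by those of $\tau$. By (5), Lemma 3 applies with $\lambda=\gamma_{q-1}^*$, $r=\dim U_q=o(N)$ and $M=N/4$. It gives

$$\Pr(\mathcal D,\ x_q=\tau\mid\mathcal F_{q-1})\le e^{-2\varepsilon_qN}$$

for some constant $\varepsilon_q>0$. A union bound proves the second claim.

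The space $U_q$ is $\mathcal F_{q-1}$-measurable. If $\gamma_q^*$ is small, Lemma 2 shows that at most $e^{\varepsilon_qN}$ vertices lie within squared distance $\gamma_q^*N$ of it. The first claim now follows from the second. ∎

## 6 Proof of Theorem 1

**Lower bound.** Take $c=\kappa/(48D)$. Replace each query $w$ by the two queries $w1_A$ and $w1_B$, and add the query $\sigma^01_B$. The new algorithm makes at most $2cK_N+1\le k/(16D)$ queries, so Section 5 applies.

Consider all configurations within Hamming distance $\varepsilon N$ of the output list. Their restrictions to $B$ form a $\mathcal T$-measurable set of size at most $e^{\varepsilon N}(e/\varepsilon)^{\varepsilon N}$. For small $\varepsilon$, this is at most $e^{\varepsilon_{2t}N}$ for every $t\le T$. By Proposition 5, w.h.p. the set contains none of the vectors $x_{2t}=\sigma^t_B$. This proves (b).

**Correctness of Algorithm 1.** At step 2, the current vector $v$ differs from a queried vector in fewer than $L_0$ sites. It is also determined by the inputs and the answers received so far. By Lemma 1(i), the error $((J-\hat J)v)_i$ is conditionally centered Gaussian with variance at most $8L_0/N$. Since $\omega^2=49L_0(\log N)/N$, the error exceeds $\omega$ in absolute value with probability at most $2N^{-3}$.

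So w.h.p. all $TN$ errors are at most $\omega$. On this event every decision is correct. If step 2 makes no query, the estimated margin has the right sign. If it makes one, the field becomes exact. Moreover, step 2 makes a query only when the true margin is at most $2\omega$ in absolute value.

**Number of queries.** Step 1 makes $TK_N$ queries. It remains to show that w.h.p. the scan has $O(\omega N)=O(K_N)$ margins in $[-2\omega,2\omega]$. For the first half-pass, this follows from (E3).

For $q\ge2$, apply Section 5.5 to the algorithm whose only query is $\sigma^01_B$. Then $U_q=\mathrm{span}(x_{q-2},x_{q-4},\dots)$. Condition on $\mathcal F_{q-1}$ and assume $\gamma_{q-1}\ge\gamma^*_{q-1}$, which holds w.h.p.

All but at most $2^T$ sites $i\in I_q$ have a later site $i'\in I_q$ with the same values of $x_{q-2},x_{q-4},\dots$. For such a pair, $e_i-e_{i'}\in U_q^\perp$. By (5), the difference $f_{q,i}-f_{q,i'}$ is independent of $(f_{q,j})_{j<i}$. It has variance $2\gamma_{q-1}$, and its covariance with $f_{q,i}$ is $\gamma_{q-1}$. Hence $f_{q,i}$ has variance at least $\gamma_{q-1}/2$ given the earlier coordinates.

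Those coordinates determine the earlier updates of the half-pass. Given them, the margin at $i$ is $f_{q,i}$ plus a constant, so it lies in $[-2\omega,2\omega]$ with probability at most $4\omega/\sqrt{\gamma^*_{q-1}}$. The first bound in (2) shows that w.h.p. there are $O(\omega N)$ such sites. This proves (a). ∎

## 7 Proof of Theorem 2

In each case we give a test on triples $(J,\sigma^0,\sigma^1)$ that the scan passes w.h.p. and that the sampler fails w.h.p.

### 7.1 Zero temperature

Since the thresholds vanish, $\mathcal E$ is a property of $(J,\sigma^0)$. The test checks that $\mathcal E$ holds and that $\sigma^1$ is the result of one pass from $\sigma^0$. The scan passes w.h.p. by Lemma 5.

The proofs of Propositions 1 and 2 use only that $\sigma^0$ is $\mathcal T$-measurable. They do not use its independence from $J$. They therefore apply with $\hat\sigma^0$ as the initial condition and $\tau=\hat\sigma^1_{[n/4]}$. A sampler making at most $k/(16D)$ queries passes with probability at most $\exp(-N^{0.66})$. ∎

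### 7.2 Arbitrary thresholds

We show that a true pass is associated with order $N^{1/3}$ outlying singular values in a compression of $J$, whereas each query can account for at most two.

**The test.** Let $m=\alpha N$ and $p=\kappa'N^{1/3}$, where $\alpha\le1/2$ and then $\kappa'$ will be chosen small. Cut $[m]$ into consecutive intervals $B_1,B_1',\dots,B_p,B_p'$ of length $\ell=m/(2p)$. Define

$$\phi_b=\tfrac12(\sigma^1-\sigma^0)1_{B_b},\qquad\psi_a=\tfrac12(\sigma^1+\sigma^0)1_{B_a'},\qquad\mathsf Z(J)_{ab}=\frac{\langle\psi_a,J\phi_b\rangle}\ell.$$

The test is passed if the $(p-2)$-th largest singular value of $\mathsf Z(J)$ exceeds $20\sqrt{p/N}$.

The vectors $\phi_b,\psi_a$ have disjoint supports and squared norms at most $\ell$. Regard them as fixed, and let $X$ be a centered Gaussian matrix whose covariance is dominated by that of $J$. For unit vectors $x,y\in\mathbb R^p$, the variable $\langle x,\mathsf Z(X)y\rangle$ has variance at most $2/N$. A union bound over two $1/4$-nets of size at most $9^p$ gives

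$$\Pr\big(\|\mathsf Z(X)\|>20\sqrt{p/N}\big)\le81^pe^{-25p}=o(1).\tag{6}$$

**The sampler fails.** Its output is $\mathcal T$-measurable, so (6) applies conditionally to $X=J-\hat J$. The rank of $\hat J$ is at most $2\dim V$. Hence a sampler making at most $(p-3)/2$ queries fails w.h.p.

**The scan passes.** Write $h=h^1_{[m]}$ and $v_i=v^1_i$. Condition on $\sigma^0$, the thresholds, and the adaptively revealed fields $h$. These determine all $\phi_b$ and $\psi_a$. By the conditioning principle, $J=\bar J+X$, where $X$ is as in (6) and

$$\bar J=\frac1N\sum_{i\le m}\lambda_i(e_iv_i^\top+v_ie_i^\top),\qquad\lambda=\Gamma^{-1}h,\qquad\Gamma_{ij}=\delta_{ij}+\frac{(v_i)_j(v_j)_i}N.$$

For every $i$ we have $\langle v_i,\psi_a\rangle=\|\psi_a\|^2$. For $i\in B_a'$ we have $\langle v_i,\phi_b\rangle=\pm\|\phi_b\|^2$, with the plus sign exactly when $b\le a$. Thus

$$N\ell\,\mathsf Z(\bar J)_{ab}=\langle\lambda,\psi_a\rangle\,(2\cdot1_{b\le a}-1)\,\|\phi_b\|^2+\|\psi_a\|^2\langle\lambda,\phi_b\rangle.\tag{7}$$

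We claim that, for small $\alpha$, there is $c'>0$ such that w.h.p.

$$\|\phi_b\|^2\ge c'\ell\quad\text{and}\quad\langle\lambda,\psi_a\rangle\ge c'\ell\qquad\text{for all }a,b.\tag{8}$$

The first bound follows from (E1), because $\ell/L\to\infty$.

For the second, let $i\le m$ be regular and condition on $\mathcal H_i$. By Gaussian integration by parts, the covariance of $h_i$ and $\sigma^1_i$ is $2\,\mathrm{Var}(h_i)$ times the $\nu$-average of the density of $h_i$. By Lemma 4, this is at least some $c''=c''(\nu)>0$, and the mean of $h_i$ is at most $5\sqrt\alpha$ in absolute value. Hence

$$\mathbb E\big[h_i(\sigma_i^1+\sigma_i^0)\mid\mathcal H_i\big]\ge c''-10\sqrt\alpha.$$

The conditional second moments at regular sites are bounded. For small $\alpha$, Chebyshev's inequality for martingales shows that $\langle h,\psi_a\rangle\ge c''\ell/4$ for all $a$, except with probability $O(p/\ell)+\Pr(\Omega^c)=o(1)$.

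The entries of $\Gamma-I$ have absolute value $1/N$. So $\|\lambda\|_1\le2\|h\|_1$, and by (1),

$$|\lambda_i-h_i|\le\|\lambda\|_1/N\le18\sqrt\alpha.$$

This proves (8) for small $\alpha$.

Up to a matrix of rank at most two, the right side of (7) equals $2D_1\Delta D_2$. Here $\Delta_{ab}=1_{b\le a}$, and by (8) the matrices $D_1,D_2$ are diagonal with entries at least $c'\ell$. Since $\Delta^{-1}$ is a first-difference matrix, $\|\Delta^{-1}\|\le2$. The $(p-2)$-th singular value of $\mathsf Z(\bar J)$ is therefore at least

$$\frac{(c')^2\ell}N=\frac{(c')^2\alpha}{2p}.$$

For small $\kappa'$, this exceeds $40\sqrt{p/N}$. By (6), the scan passes w.h.p. This proves Theorem 2(b) with $c=\kappa'/3$. ∎

## References

[1] Y. Dandi, D. Gamarnik, F. Pernice, L. Zdeborová. Sequential dynamics in Ising spin glasses. arXiv:2506.09877, 2025.

[2] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

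[3] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.

[4] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[5] G. Szamel. Glauber dynamics of the Sherrington–Kirkpatrick spin-glass model: a dynamical cavity method. arXiv:2611.04078, 2026.

[6] Y. Kabashima. Synchronous and asynchronous Monte Carlo dynamics of mean-field spin glasses with rotationally invariant couplings: what they share and where they differ. arXiv:2610.24942, 2026.

[7] B. Derrida. Dynamical phase transition in nonsymmetric spin glasses. *J. Phys. A* 20, 1987.

[8] C. van Vreeswijk, H. Sompolinsky. Chaotic balanced state in a model of cortical circuits. *Neural Computation* 10, 1998.

[9] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

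[10] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[11] H. Liu, Y. Yin. Parallelize single-site dynamics up to Dobrushin criterion. arXiv:2111.04044.

[12] S. Grazzi, G. Zanella. Parallel computations for Metropolis Markov chains with Picard maps. arXiv:2506.09762, 2025.

[13] N. Anari, A. Das, A. Haqi. Parallel sampling from the Ising $p$-spin model. arXiv:2607.12348, 2026.

[14] A. Korattikara, Y. Chen, M. Welling. Austerity in MCMC land: cutting the Metropolis–Hastings budget. *ICML*, 2014.

[15] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.
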